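\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsc{SupNN-UCB}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{A Short Proof of Sublinear Regret for Neural Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a neural contextual bandit, a network trained on past rewards guides the choice of the next action. The main theorem of Kassraie and Krause bounds the regret of their algorithm \alg{} by $\tilde O(\sqrt{T\gamma_T})$, and hence by $\tilde O(T^{(2d-1)/2d})$, on every context sequence. We give a short proof. Its main step is to place an exact feature map of the Neural Tangent Kernel in the parameter space of the finite network, next to the network's gradients. Training then becomes a perturbed contraction towards the exact kernel posterior, and the statistical estimates follow from one formula for the posterior variance. We quote only textbook facts. The proof needs no lower bound on the kernel matrix and saves a factor $(\log T)^{3/2}$. The printed statement needs two corrections, in the number of gradient steps and in the scaling of the variance, and we show by example that it fails without either of them.
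\end{abstract}

\section{Introduction}

A contextual bandit learner repeatedly chooses among actions described by context vectors, and sees a noisy reward for the chosen action only. If it estimates rewards with a wide neural network, its behavior is governed by the Neural Tangent Kernel (NTK). The information gain $\gamma_T$ of this kernel grows so fast that the usual regret bound $\tilde O(\gamma_T\sqrt T)$ says nothing. \citet[Theorem 4.2]{kk} overcame this with a bound of order $\tilde O(\sqrt{T\gamma_T})$ for \alg.

Their proof passes through an auxiliary algorithm built on the empirical kernel of the network, and makes three comparisons. The trained network is compared with a trained linear model, the reward with a linear function of the gradients, and the empirical information gain with $\gamma_T$. We avoid the auxiliary algorithm. If the Gram matrix of some vectors is close to a positive semidefinite matrix $K$, a small displacement of the vectors makes it equal to $K$. Applied to the gradients, this gives features whose kernel is exactly the NTK. The reward is linear in these features, and their information gain is at most $\gamma_T$ by definition. Only training remains to be analyzed, and one recursion does that.

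\paragraph{Related Work}
The closest work is \citet{kk}, which builds on \citet{zhou}. \citet{salgia} obtain the same rate for a different algorithm and more general activations, again assuming a nonsingular kernel matrix. \citet{deb} reduce the problem to online regression, with regret polynomial in the number of actions. The link between regularized training and kernel ridge regression is also studied by \citet{lee}.

Several ideas below are borrowed, although we prove what we use. The Sup construction and its independence property are due to \citet{auer}, and were developed by \citet{chu} and \citet{valko}. \citet{li} removed logarithmic factors in the linear case. The formula for the posterior variance appears in \citet{kanagawa} and \citet{vakili}, and the latter derive confidence intervals from it. \citet{shekhar} bound posterior variances by averaging within small cells. \citet{janz} prove information gain bounds without logarithms for H\"older kernels on cubes, so we claim no novelty for the rate in Theorem~\ref{thm:gain}. Convergence and stability of the gradients of wide networks are known from \citet{jacot}, \citet{allenzhu} and \citet{arora}. Our proof of these two facts uses the forward induction of the first paper, and the nets and sparse sign changes of the second.

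\paragraph{Contributions}
\begin{itemize}
\item We give a self-contained proof of the regret bound for \alg, with the original exploration parameter and a width polynomial in all parameters, including the depth (Theorem~\ref{thm:main}).
\item We replace the auxiliary algorithm by exact kernel features (Lemma~\ref{lem:features}). This also removes the assumption on the smallest eigenvalue of the kernel matrix.
\item We count the rounds in which a confidence interval fails, instead of excluding them. This is why the exploration parameter need not depend on the norm of the reward.
\end{itemize}

\section{Problem Statement}

There are $T\ge2$ rounds and a finite action set $\cA$. In round $t$ the learner sees contexts $(x_{t,a})_{a\in\cA}$, picks $a_t$, and receives $y_t=f(x_{t,a_t})+\xi_t$. Its regret is
\[
R_T=\sum_{t=1}^T\Big(\max_{a\in\cA}f(x_{t,a})-f(x_{t,a_t})\Big).
\]

\subsection{Assumptions}\label{sec:assumptions}

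The contexts form an arbitrary fixed sequence in $\mathcal X\subseteq\mathbb S^{d-1}$, where $d\ge2$. Repetitions are allowed. The noise is i.i.d.\ with $\E e^{\lambda\xi_t}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The reward $f$ has norm at most $B$ in the reproducing kernel Hilbert space of the kernel $k$ defined next. Both $\sigma$ and $B$ are positive.

\subsection{The Neural Tangent Kernel}

The network has $L$ hidden ReLU layers of width $m$ and parameters $\theta=(W_1,\dots,W_L,v)$. The initial value $\theta^0$ has independent standard normal entries. With $z_0=x$ and $M_l=\sqrt{2/m}\,W_l$, put
\[
h_l=M_lz_{l-1},\qquad D_l=\diag\mathbf 1\{h_l>0\},\qquad z_l=D_lh_l,\qquad N(x;\theta)=\sqrt m\,v^\top z_L .
\]
This is the network of \citet{kk}. They assume that $N(\cdot;\theta^0)$ vanishes on the contexts. Following \citet{chizat}, we predict with $F(x;\theta)=N(x;\theta)-N(x;\theta^0)$, which equals $N$ under that assumption and makes it unnecessary. The normalized gradient is $\phi(x;\theta)=\nabla_\theta N(x;\theta)/\sqrt m$, computed with the $D_l$ held fixed.

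For standard normal variables $G,G'$ with correlation $\rho$, let
\[
q_0(\rho)=2\Prob(G>0,G'>0)=1-\frac{\arccos\rho}{\pi},\qquad
q_1(\rho)=2\E[G_+G'_+]=\rho q_0(\rho)+\frac{\sqrt{1-\rho^2}}{\pi}.
\]
Note that $q_1(1)=1$ and $q_1'=q_0\in[0,1]$. With $\rho_0=\ip{x}{x'}$ and $\rho_l=q_1(\rho_{l-1})$, the NTK is
\begin{equation}\label{eq:ntk}
k(x,x')=\sum_{j=0}^L\rho_j\prod_{l=j}^{L-1}q_0(\rho_l).
\end{equation}
We write $\kappa=L+1=k(x,x)$, so that $|f|\le B\sqrt\kappa$. Normalizing $k$ to have unit diagonal would change $B$ and $\gamma_T$ only by factors depending on $L$.

\section{Warm-up: The NTK Posterior}

Let $\cD=(x_i,y_i)_{i\le n}$ be a data set with $n\le T$ and kernel matrix $K$. Let $\psi$ be any feature map of $k$, meaning $\ip{\psi(x)}{\psi(x')}=k(x,x')$. Completing the square shows that the Gaussian process posterior variance is
\begin{equation}\label{eq:var}
\sigma_\cD^2(x)=\min_{\alpha\in\mathbb R^n}\Big\{\Big\|\psi(x)-\sum_i\alpha_i\psi(x_i)\Big\|^2+\sigma^2\|\alpha\|^2\Big\}.
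\end{equation}
The minimizer is $\alpha=(K+\sigma^2I)^{-1}(k(x_i,x))_i$, and the posterior mean is $\mu_\cD(x)=\alpha^\top y$. We have $\frac12\le\|\psi(x)\|\le\|\psi(x)-\sum_i\alpha_i\psi(x_i)\|+\sqrt{\kappa T}\|\alpha\|$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:floor}
\sigma_\cD(x)\ge\nu:=\tfrac12(1+\kappa T/\sigma^2)^{-1/2}.
\end{equation}

\subsection{Information Gain}

The maximum information gain $\gamma_T$ is the supremum of $\frac12\log\det(I+\sigma^{-2}K)$ over sequences of $T$ points of $\mathcal X$. Write $\sigma_{i-1}$ for the posterior standard deviation given the first $i-1$ points. Taking successive Schur complements, as in \citet{srinivas}, gives
\begin{equation}\label{eq:det}
\sum_{i\le n}\log\big(1+\sigma^{-2}\sigma_{i-1}^2(x_i)\big)=\log\det(I+\sigma^{-2}K)\le2\gamma_T .
\end{equation}

\begin{theorem}\label{thm:gain}
The NTK satisfies $\gamma_T\le120\,(\kappa^2T/\sigma^2)^{(d-1)/d}$.
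\end{theorem}

\paragraph{Proof Idea}
Partition the sphere into small cells. Once a cell holds enough points, averaging them in \eqref{eq:var} makes the variance small throughout the cell. Hence few terms of \eqref{eq:det} are large. The proof is in Appendix~\ref{app:gain}.

\subsection{Confidence Bounds}

The two terms in \eqref{eq:var} control the bias and the noise of $\mu_\cD$, respectively. Appendix~\ref{app:conf} combines them into the following bound.

\begin{lemma}\label{lem:conf}
If $x$ and the inputs of $\cD$ are deterministic, then for every $b\ge0$,
\[
\Prob\big(|\mu_\cD(x)-f(x)|>\sqrt b\,\sigma_\cD(x)\big)\le2e^{(B^2-b)/2}.
\]
\end{lemma}

\section{Main Result: The Regret of \alg}

Given $\cD$, run $J$ steps of gradient descent with step size $\eta$, starting from $\theta^0$, on the loss
\[
\sum_i\big(F(x_i;\theta)-y_i\big)^2+m\sigma^2\|\theta-\theta^0\|^2 .
\]
Let $\hat\mu_\cD(x)=F(x;\theta^J)$ be the resulting prediction. Let $\hat\sigma^2_\cD$ be the posterior variance for the initial gradients, that is, \eqref{eq:var} with $\phi_0=\phi(\cdot;\theta^0)$ in place of $\psi$. Explicitly,
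\begin{equation}\label{eq:hatvar}
\hat\sigma_\cD^2(x)=\sigma^2\,\phi_0(x)^\top\Big(\sigma^2I+\sum_i\phi_0(x_i)\phi_0(x_i)^\top\Big)^{-1}\phi_0(x).
\end{equation}

\alg{} keeps data sets $\cD_1,\dots,\cD_S$, initially empty, where $S=\lceil2\log_2T\rceil$. Round $t$ begins at level $s=1$ with all actions active. At level $s$ it sets
\[
\tau_s=\sigma2^{-s},\qquad w(a)=\sqrt\beta\,\hat\sigma_{\cD_s}(x_{t,a}),\qquad U(a)=\hat\mu_{\cD_s}(x_{t,a})+w(a),
\]
and applies the first of the following rules that fits. All rules refer to active actions only.
\begin{enumerate}
\item If every $w(a)\le\sigma/T^2$, play a maximizer of $U$ and store nothing.
\item If every $w(a)\le\tau_s$, deactivate the actions with $U(a)<\max U-2\tau_s$ and go to level $s+1$.
\item Play an action with $w(a)>\tau_s$ and store the observation in $\cD_s$.
\end{enumerate}
The choice in rule 3 follows a fixed order or an independent random seed. Since $\tau_S\le\sigma/T^2$, each round ends by level $S$.

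\paragraph{Regret Bound}
Let $\beta_0=2\log(2T|\cA|/\delta)$ be the exploration parameter of \citet{kk}.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\beta\ge\beta_0$, and make the assumptions of Section~\ref{sec:assumptions}. There is a universal polynomial $P=\poly(T,L,|\cA|,\sigma^{-2},B,\beta,\log(1/\delta))$ such that, if
\[
m\ge P,\qquad\eta=\tfrac14(LmT+m\sigma^2)^{-1},\qquad J\ge2(1+LT/\sigma^2)\log P,
\]
then with probability at least $1-\delta$ the regret of \alg{} satisfies
\begin{equation}\label{eq:main}
R_T\le64(\sigma+B\sqrt\kappa)\sqrt{\beta T\gamma_T}+\frac{2\sigma}{T}+2B\sqrt\kappa\,\Big\lfloor5S\,e^{(B^2+\beta_0-\beta)/2}\Big\rfloor .
\end{equation}
\end{theorem}

For $\beta=\beta_0$ and fixed $B,\sigma,L$, the last term is $O(\log T)$. Thus \eqref{eq:main} implies the original bound
\begin{equation}\label{eq:orig}
R_T=O\Big(\sqrt T\Big(\sqrt{\gamma_T\sigma^{-2}(\log T)^3\log(T\log T\,|\cA|/\delta)}+\sigma B\Big)\Big).
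\end{equation}
The implied constant can be taken to be $1$ once $T\ge T_0(B,\sigma,L)$, uniformly in $d$, $|\cA|$ and $\delta$. As in the original, \eqref{eq:orig} is asymptotic in $T$. It cannot be uniform in all of $T,B,\sigma$, because the first round alone can cost a multiple of $B$, however small $\sigma$ is. If $B$ is known, any $\beta>\beta_0+B^2+2\log(5S)$ removes the last term of \eqref{eq:main}.

The network enters the proof through two lemmas. The first supplies the exact features.

\begin{lemma}[Exact features]\label{lem:features}
Let $X$ be a set of $n$ unit vectors, let $\eps,\delta\in(0,1)$, and let $m\ge\poly(n,L,1/\eps,\log(1/\delta))$. With probability at least $1-\delta$, there are vectors $\psi(x)$ in parameter space such that
\begin{equation}\label{eq:features}
\ip{\psi(x)}{\psi(x')}=k(x,x')\qquad\text{and}\qquad\|\phi(x;\theta)-\psi(x)\|\le\eps
\end{equation}
for all $x,x'\in X$ and all $\theta$ with $\|\theta-\theta^0\|\le m^{-1/3}$.
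\end{lemma}

The second is deterministic, so it applies to all data sets at once.

\begin{lemma}[Training]\label{lem:train}
Let $Y\ge1$ and $\zeta\in(0,1)$, and take $\eta$ as in Theorem~\ref{thm:main}. Suppose that \eqref{eq:features} holds with $1/\eps\ge\poly(T,L,\sigma^{-2},Y,1/\zeta)$, and that
\[
m\ge(2Y)^6,\qquad J\ge2(1+LT/\sigma^2)\log(2\sqrt\kappa\,Y/\zeta).
\]
Then every data set $\cD$ with at most $T$ inputs from $X$ and $\|y\|\le\sigma Y$ satisfies $|\hat\mu_\cD-\mu_\cD|\le\zeta$ and $|\hat\sigma_\cD-\sigma_\cD|\le\zeta$ on $X$.
\end{lemma}

Appendix~\ref{app:main} proves the theorem and both lemmas. Inserting Theorem~\ref{thm:gain} into \eqref{eq:main} gives the sublinear rate.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:main}, with $\beta=\beta_0$ and $B,\sigma,L$ fixed, with probability at least $1-\delta$,
\[
R_T=O\big(T^{(2d-1)/2d}\sqrt{\log(T|\cA|/\delta)}\big).
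\]
\end{corollary}

\paragraph{Comparison with Prior Work}
The original proof imports kernel convergence from \citet{arora}, linearization and gradient bounds from \citet{cao}, representation and trajectory lemmas from \citet{zhou}, and three lemmas on the Sup construction from \citet{valko}. The explicit rate also uses the NTK spectrum computed by \citet{bietti}. We assume none of these. A reader who grants the convergence and stability of the gradients, on which the original proof also rests, can skip Appendix~\ref{app:wide}. The rest of the proof of Theorem~\ref{thm:main} takes about two pages.

Our statement corrects the printed one in two places. First, the original asks only for $J>1$, whereas we take $J$ of order $T$ up to logarithms, as \citet{zhou} and \citet{salgia} do. Second, \citet{kk} describe and analyze $\hat\sigma^2$ as a posterior variance, but their displayed formula lacks the leading factor $\sigma^2$ of \eqref{eq:hatvar}. Using that formula amounts to taking $\beta=\beta_0/\sigma^2$. For $\sigma\le1$, Theorem~\ref{thm:main} covers this choice too and again yields \eqref{eq:orig}. Appendix~\ref{app:necessary} shows that regret can be linear if $J$ is fixed, or if the factor is omitted and $\sigma$ is large.

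\section{Extensions to Convolutional Neural Networks}

The convolutional network of \citet{kk} is the average of the network with $L=1$ over the $d$ cyclic shifts of its input. Its kernel $\bar k$ is the average of $k$ over shifts of both arguments. Apply Lemma~\ref{lem:features} to all shifts of the contexts and average the resulting features. This gives \eqref{eq:features} for $\bar k$ and the convolutional gradients.

Beyond \eqref{eq:features}, the proofs of Lemma~\ref{lem:train} and Theorem~\ref{thm:main} need only that the diagonal of the kernel lies in $[1/4,\kappa]$. The upper bound is clear. For the lower bound, note that $k=\rho_0q_0(\rho_0)+q_1(\rho_0)$ is a sum of two positive semidefinite kernels. Let $V$ be the average of $\ip{g}{x'}_+$ over the shifts $x'$ of $x$, with $g$ standard normal. The second kernel contributes $2\E V^2\ge2(\E V)^2=1/\pi$ to $\bar k(x,x)$. Hence Theorem~\ref{thm:main} holds for this network and $\bar k$, with $P$ also polynomial in $d$.

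\section{Conclusion}

The gradients of a wide network lie close to an exact feature map of the NTK. This reduces the analysis of \alg{} to a contraction estimate and elementary facts about the exact posterior. Lemmas~\ref{lem:features} and~\ref{lem:train} do not involve the rule for choosing actions, so they are also available for other algorithms based on a posterior mean and variance.

\appendix
\numberwithin{equation}{section}

\section{Details of the NTK Posterior}

\subsection{Proof of Theorem~\ref{thm:gain}}\label{app:gain}

Since $q_1(\rho)\ge\rho$, we have $\rho_l\ge\rho_0$ for all $l$. Therefore
\[
1-\rho_l\le\tfrac12\|x-x'\|^2\le\|x-x'\|,\qquad1-q_0(\rho_l)\le\frac{\arccos\rho_0}{\pi}\le\|x-x'\|.
\]
Each of the $\kappa$ terms of \eqref{eq:ntk} is a product of at most $\kappa$ such factors, all in $[-1,1]$. Hence
\begin{equation}\label{eq:holder}
\|\psi(x)-\psi(x')\|^2=2\big(\kappa-k(x,x')\big)\le2\kappa^2\|x-x'\|.
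\end{equation}

For $\eps\le1$, the sphere has a partition into at most $2d(1+4/\eps)^{d-1}\le(20/\eps)^{d-1}$ cells of diameter at most $\eps$. Indeed, take the Voronoi cells of a maximal $\eps/2$-separated set. The balls of radius $\eps/4$ around its points are disjoint and lie in the shell between radii $1\pm\eps/4$, and comparing volumes gives the count.

Fix $r\in(0,\kappa]$, and put $\eps=r/(4\kappa^2)$ and $\Lambda=80\kappa^2$. Suppose that $x_i$ has $n\ge2\sigma^2/r$ predecessors in its cell. Giving each the weight $1/n$ in \eqref{eq:var} yields $\sigma_{i-1}^2(x_i)\le r/2+\sigma^2/n\le r$. So
\[
\#\{i:\sigma_{i-1}^2(x_i)>r\}\le(\Lambda/r)^{d-1}\lceil2\sigma^2/r\rceil\le2\Lambda^{d-1}r^{-d}(\sigma^2+r).
\]
This count is also at most $T$. By \eqref{eq:det}, for every $r_0>0$,
\[
\log\det(I+\sigma^{-2}K)=\int_0^\kappa\frac{\#\{i:\sigma_{i-1}^2(x_i)>r\}}{\sigma^2+r}\,dr\le\frac{Tr_0}{\sigma^2}+2(\Lambda/r_0)^{d-1}.
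\]
At $r_0=\Lambda(\Lambda T/\sigma^2)^{-1/d}$, the right side equals $3(\Lambda T/\sigma^2)^{(d-1)/d}$. \qed

\subsection{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

We may assume $b>B^2$. Take $\psi(x)=k(x,\cdot)$, let $\alpha$ be the minimizer in \eqref{eq:var}, and put $r=\psi(x)-\sum_i\alpha_i\psi(x_i)$. Write $\sum_i\alpha_i\xi_i=\sigma\|\alpha\|G$, where $G$ is sub-Gaussian with variance proxy $1$. By the reproducing property and Cauchy--Schwarz,
\[
|\mu_\cD(x)-f(x)|\le B\|r\|+|G|\,\sigma\|\alpha\|\le\sqrt{B^2+G^2}\;\sigma_\cD(x).
\]
Finally, $\Prob(G^2>b-B^2)\le2e^{(B^2-b)/2}$. \qed

\section{Details of the Main Result}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Passing to the exact posterior}
Let $X$ be the set of all contexts, and put
\[
\zeta=\frac{\nu}{4\beta},\qquad Y=\sqrt T\Big(B\sqrt\kappa/\sigma+\sqrt{2\log(6T/\delta)}\Big).
\]
With probability at least $1-\delta/3$, all $|\xi_t|\le\sigma\sqrt{2\log(6T/\delta)}$, and then every data set of the run has $\|y\|\le\sigma Y$. Apply Lemma~\ref{lem:features} with $\delta/3$, and then Lemma~\ref{lem:train}. Their requirements determine $P$. With probability at least $1-2\delta/3$, throughout the run,
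\begin{equation}\label{eq:close}
|\hat\mu_{\cD_s}-\mu_{\cD_s}|\le\zeta\quad\text{and}\quad|\hat\sigma_{\cD_s}-\sigma_{\cD_s}|\le\zeta\qquad\text{on $X$, for all $s$.}
\end{equation}

\paragraph{Few rounds are bad}
Call round $t$ \emph{bad} if, at its start, there are $s\le S$ and $a\in\cA$ with
\[
|\mu_{\cD_s}(x_{t,a})-f(x_{t,a})|>\sqrt{\beta-1}\,\sigma_{\cD_s}(x_{t,a}).
\]
Draw in advance an i.i.d.\ noise sequence for each level, and one more for rule 1. Let each round use the next unused entry of the relevant sequence. This does not change the law of the run \citep[cf.][Section 4.6]{lattimore}.

Fix $s$, and condition on $\theta^0$, the seed, and the sequences of the levels below $s$. Whether and where a round is stored among levels $1,\dots,s$, and with which input, depends only on the predictions below level $s$ and the widths up to level $s$. Widths do not involve rewards. By induction on $t$, the inputs of $\cD_s$ are therefore deterministic at all times, while its noise is still i.i.d.

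Lemma~\ref{lem:conf} now bounds the expected number of bad rounds by
\[
2TS|\cA|\,e^{(B^2+1-\beta)/2}=\delta\sqrt e\,S\,e^{(B^2+\beta_0-\beta)/2}.
\]
By Markov's inequality and $3\sqrt e<5$, with probability at least $1-\delta/3$ there are at most $\lfloor5Se^{(B^2+\beta_0-\beta)/2}\rfloor$ of them. Each costs at most $2B\sqrt\kappa$, which gives the last term of \eqref{eq:main}. From now on, assume this event and \eqref{eq:close}.

\paragraph{The cost of a good round}
In a round that is not bad, \eqref{eq:close}, \eqref{eq:floor} and $\sqrt{\beta-1}\le\sqrt\beta-1/(2\sqrt\beta)$ give, at every level and for every action,
\[
|\hat\mu_{\cD_s}-f|\le\sqrt{\beta-1}\,\sigma_{\cD_s}+\zeta\le\sqrt\beta\,(\hat\sigma_{\cD_s}+\zeta)-\frac{\nu}{2\sqrt\beta}+\zeta\le w .
\]
Thus $f\le U\le f+2w$. It follows that rule 2 keeps every optimal action, and that each action it keeps is within $4\tau_s$ of optimal. A good round ending with rule 1 therefore costs at most $2\sigma/T^2$, which gives the second term of \eqref{eq:main}. A good round stored at level $s$ costs at most $4\tau_{s-1}$ if $s\ge2$, and at most $2B\sqrt\kappa$ if $s=1$. Both are at most $8(\sigma+B\sqrt\kappa)2^{-s}$.

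\paragraph{The size of a level}
Let $n_s$ be the final size of $\cD_s$. By \eqref{eq:close} and \eqref{eq:floor}, $\hat\sigma_{\cD_s}^2\le2\sigma_{\cD_s}^2$. So each input had $\sigma^{-2}\sigma_{\cD_s}^2\ge4^{-s}/(2\beta)$ just before it was stored at level $s$. Since $\log(1+u)\ge u/2$ on $[0,1]$, \eqref{eq:det} yields $n_s\le8\beta4^s\gamma_T$. Also $\sum_sn_s\le T$. Splitting the levels according to whether $2^s\le\lambda$, where $\lambda=\sqrt{T/(16\beta\gamma_T)}$, we get
\[
\sum_s2^{-s}n_s\le16\beta\gamma_T\lambda+T/\lambda=8\sqrt{\beta T\gamma_T}.
\]
This gives the first term of \eqref{eq:main}. \qed

\subsection{Proof of Lemma~\ref{lem:features}}

We use two standard properties of wide networks, proved in Appendix~\ref{app:wide}.

\begin{lemma}\label{lem:wide}
There is an absolute constant $C$ such that, for unit vectors $x,\tilde x$ and $m\ge(2L)^C$, with probability at least $1-e^{-m^{1/9}}$:
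\begin{enumerate}
\item[(a)] $\|\phi(x;\theta)-\phi_0(x)\|\le CL^4m^{-1/16}$ whenever $\|\theta-\theta^0\|\le m^{-1/3}$;
\item[(b)] $|\ip{\phi_0(x)}{\phi_0(\tilde x)}-k(x,\tilde x)|\le CL^5m^{-1/8}$.
\end{enumerate}
\end{lemma}

Let $\Phi$ have columns $\phi_0(x)$, $x\in X$. Put $\hat K=\Phi^\top\Phi$, and let $K$ be the NTK matrix of $X$. For $m$ as assumed, a union bound shows that, with probability at least $1-\delta$, all errors in (a) are at most $\eps/2$ and $\|\hat K-K\|\le\eps^2/4$ in operator norm.

Since $m\ge n$, there is a polar decomposition $\Phi=Q\hat K^{1/2}$ with $Q^\top Q=I$. Define the $\psi(x)$ to be the columns of $QK^{1/2}$. Their Gram matrix is $K$, and
\[
\|\phi_0(x)-\psi(x)\|\le\|\hat K^{1/2}-K^{1/2}\|\le\|\hat K-K\|^{1/2}\le\eps/2 .
\]
The middle inequality is classical \citep[Section X.1]{bhatia}. To check it, let $u$ be a unit eigenvector of $\hat K^{1/2}-K^{1/2}$ with eigenvalue $\lambda$. Then $|u^\top(\hat K-K)u|=|\lambda|\,u^\top(\hat K^{1/2}+K^{1/2})u\ge\lambda^2$. Adding the error from (a) proves \eqref{eq:features}. \qed

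\subsection{Proof of Lemma~\ref{lem:train}}\label{app:train}

\paragraph{Variance}
Replacing $\psi$ by $\phi_0$ changes the square root of the objective in \eqref{eq:var} by at most $\eps(1+\sqrt T\|\alpha\|)$. Comparison with $\alpha=0$ shows that both minimizers have $\sigma\|\alpha\|\le2\sqrt\kappa$. Hence $|\hat\sigma_\cD-\sigma_\cD|\le\eps(1+2\sqrt{\kappa T}/\sigma)\le\zeta$.

\paragraph{Mean}
Use the coordinates $u=\sqrt m(\theta-\theta^0)$, in which $\nabla_uF=\phi$. Let a subscript $i$ denote evaluation at $x_i$. With $\bar\eta=2m\eta$, gradient descent starts at $u_0=0$ and takes the steps
\[
u\mapsto u-\bar\eta\Big(\sum_i(F_i-y_i)\phi_i+\sigma^2u\Big).
\]
Let $Z=\sigma^2I+\sum_i\psi_i\psi_i^\top$ and $u^*=Z^{-1}\sum_iy_i\psi_i$. This vector minimizes $\sum_i(\ip{\psi_i}{u}-y_i)^2+\sigma^2\|u\|^2$, so comparison with $u=0$ gives $\|u^*\|\le Y$. As the features are exact, this ridge estimate satisfies $\ip{\psi(x)}{u^*}=\mu_\cD(x)$.

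On the ball $\|u\|\le2Y$ we have $\|\theta-\theta^0\|\le m^{-1/3}$, so \eqref{eq:features} applies. Along a segment, $F$ is continuous and the preactivations are piecewise polynomial, so the $D_l$ change finitely often. We may therefore integrate the gradient from $0$ to $u$, which gives $|F(x)-\ip{\psi(x)}{u}|\le2Y\eps$. A step from a point $u_j$ of this ball thus has the form
\begin{equation}\label{eq:step}
u_{j+1}-u^*=(I-\bar\eta Z)(u_j-u^*)-\bar\eta e_j,
\end{equation}
where
\[
e_j=\sum_i\Big[(F_i-\ip{\psi_i}{u_j})\,\phi_i+(\ip{\psi_i}{u_j}-y_i)(\phi_i-\psi_i)\Big],\qquad
\|e_j\|\le T\eps Y(6\sqrt\kappa+\sigma)=:\sigma^2\Delta .
\]
We have $\sigma^2I\preceq Z\preceq(\sigma^2+\kappa T)I\preceq I/\bar\eta$. With $p=\bar\eta\sigma^2=\frac12(1+LT/\sigma^2)^{-1}$, it follows that
\[
\|u_{j+1}-u^*\|\le(1-p)\|u_j-u^*\|+p\Delta .
\]
The assumption on $\eps$ lets us require $2Y\eps+\sqrt\kappa\Delta\le\zeta/2$, and in particular $\Delta\le Y$. By induction $\|u_j-u^*\|\le Y$ for all $j$, so the iterates never leave the ball. Iterating the same inequality gives $\|u_J-u^*\|\le Ye^{-pJ}+\Delta$. Hence
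\[
|\hat\mu_\cD(x)-\mu_\cD(x)|\le2Y\eps+\sqrt\kappa\,(Ye^{-pJ}+\Delta)\le\zeta,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:wide}}\label{app:wide}

All constants here are absolute. We use four textbook facts \citep[Sections 2.8, 4.2, 4.4, 6.2 and 7.3]{vershynin}.
\begin{itemize}
\item (Bernstein) An average of $m$ independent variables of sub-exponential norm $O(1)$ is within $t\le1$ of its mean, except with probability $2e^{-cmt^2}$.
\item (Hanson--Wright) For a standard normal vector $g$, a fixed matrix $H$ and $t\ge1$, we have $|g^\top Hg-\tr H|\le t\|H\|_F$, except with probability $2e^{-ct}$.
\item An $m\times m$ standard normal matrix has norm at most $3\sqrt m$, except with probability $2e^{-m/2}$. So we may assume $\|M_l\|\le5$ for $l\ge2$.
\item The unit sphere of $\mathbb R^n$ has a $\frac12$-net of size at most $5^n$, and the norm of a linear map is at most twice its maximum on this net.
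\end{itemize}
For $m\ge(2L)^C$, the failure probabilities in this proof sum to less than $e^{-m^{1/9}}$. Define the backward vectors by $r_L=v$, $b_l=D_lr_l$ and $r_l=M_{l+1}^\top b_{l+1}$. The blocks of $\phi$ are then
\begin{equation}\label{eq:blocks}
z_L\qquad\text{and}\qquad\sqrt{2/m}\;b_lz_{l-1}^\top\quad(1\le l\le L).
\end{equation}

\paragraph{Bounds at initialization}
In each layer, fix a set of at most $2m^{3/4}$ indices. Let $E_l$ be $D_l$ with these diagonal entries switched between $0$ and $1$. Condition on the layers before $l$, with $z_{l-1}\ne0$, and let $u$ be a unit vector determined by them. If $g_i$ are the rows of $W_l$, then $\|E_lM_lu\|^2$ is the average of the independent variables $2(E_l)_{ii}\ip{g_i}{u}^2$. These have mean $1$, because $g_i\mapsto-g_i$ switches $(E_l)_{ii}$. So $\|E_lM_lu\|^2$ is within $1/(2L)$ of $1$, except with probability $2e^{-cm/L^2}$.

Applying this layer by layer, without switches, gives $\frac12\le\|z_l\|^2\le2$ for all $l$. In the same way, for a fixed unit vector $u$ and $2\le j\le l$, we get $\|E_lM_l\cdots E_jM_ju\|^2\le2$, except with probability $O(L)e^{-cm/L^2}$. Split the $m$ coordinates into $O(L^2)$ blocks of size at most $cm/(4L^2)$, and take a net in each block. Each net has at most $e^{cm/(2L^2)}$ points, and there are at most $(m+1)^{2Lm^{3/4}}$ choices of switches. By a union bound, all these products have norm at most $2\sqrt2$ on each block. Cauchy--Schwarz over the blocks gives
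\begin{equation}\label{eq:product}
\|E_lM_l\cdots E_jM_j\|=O(L)\qquad(2\le j\le l\le L).
\end{equation}

Let $I_l=\{i:|h_{l,i}|\le m^{-3/4}\}$. Given the earlier layers, the $h_{l,i}$ are independent centered normal variables of variance at least $1/m$. Each index thus lies in $I_l$ with probability at most $m^{-1/4}$, and Bernstein's inequality with $t=m^{-1/4}$ gives $|I_l|\le2m^{3/4}$. Call a diagonal matrix $E_l$ \emph{admissible} if its entries lie in $[0,1]$ and it agrees with $D_l$ outside $I_l$. It is a convex combination of switched matrices, so \eqref{eq:product} holds for all admissible matrices.

Finally, $r_l=(D_LM_L\cdots D_{l+1}M_{l+1})^\top v$. Given the hidden layers, its entries are centered normal with standard deviation $O(L)$. So all $\|r_l\|_\infty=O(Lm^{1/16})$, except with probability $2Lm\,e^{-m^{1/8}/2}$.

\paragraph{Proof of (a)}
This part is deterministic. Primes denote values at $\theta$, so $\|M_l'-M_l\|\le\omega:=\sqrt2\,m^{-5/6}$. Expand a product in the differences $M_l'-M_l$ and bound each unperturbed stretch by \eqref{eq:product}. The total is $O(L)(1+O(L\omega))^L=O(L)$, so \eqref{eq:product} also holds for the $M_l'$.

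We show by induction that every $D_l'$ is admissible. Suppose this holds for all $j<l$. The difference quotients of the ReLU then form admissible matrices $E_j$ with
\[
z_j'-z_j=E_j(h_j'-h_j)=E_jM_j'(z_{j-1}'-z_{j-1})+E_j(M_j'-M_j)z_{j-1}.
\]
Unrolling from $z_0'=z_0$ gives $\|z_{l-1}'-z_{l-1}\|=O(L^2\omega)$, and so $\|h_l'-h_l\|=O(L^2\omega)<m^{-3/4}$. No sign outside $I_l$ can change, which completes the induction. It also follows that $\|z_l'-z_l\|=O(L^2\omega)$ for all $l\le L$.

For the backward vectors, put $e_L=b_L'-b_L=D_L'(v'-v)+(D_L'-D_L)r_L$. For $l<L$,
\[
b_l'-b_l=D_l'(M_{l+1}')^\top(b_{l+1}'-b_{l+1})+e_l,\qquad
e_l=D_l'(M_{l+1}'-M_{l+1})^\top b_{l+1}+(D_l'-D_l)r_l .
\]
The bounds on $\|r_l\|_\infty$ and $|I_l|$ give $\|b_l\|=O(Lm^{9/16})$ and $\|e_l\|=O(Lm^{7/16})$. Unrolling with \eqref{eq:product} and $\|M_j'\|\le6$ for $j\ge2$, we get $\|b_l'-b_l\|=O(L^3m^{7/16})$. Each block in \eqref{eq:blocks} therefore moves by $O(L^3m^{-1/16})$, which proves (a).

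\paragraph{Proof of (b)}
Tildes denote values at $\tilde x$, for which we also assume the bounds at initialization. Let $\hat\rho_l$ be the cosine of the angle between $z_l$ and $\tilde z_l$. By Bernstein's inequality, given the earlier layers, the quantities
\[
\frac{\|z_l\|^2}{\|z_{l-1}\|^2},\qquad\frac{\|\tilde z_l\|^2}{\|\tilde z_{l-1}\|^2},\qquad
\frac{\ip{z_l}{\tilde z_l}}{\|z_{l-1}\|\|\tilde z_{l-1}\|},\qquad\frac2m\tr(D_l\tilde D_l)
\]
are within $m^{-1/4}$ of their means $1$, $1$, $q_1(\hat\rho_{l-1})$ and $q_0(\hat\rho_{l-1})$. Since $q_1$ is $1$-Lipschitz, errors add across layers and $\hat\rho_l=\rho_l+O(Lm^{-1/4})$. Since $q_0$ is $\frac12$-H\"older, we obtain
\begin{equation}\label{eq:forward}
\ip{z_l}{\tilde z_l}=\rho_l+O(Lm^{-1/4}),\qquad\tfrac2m\tr(D_l\tilde D_l)=q_0(\rho_{l-1})+O(Lm^{-1/8}).
\end{equation}

Fix $j\ge1$. Put $H_j=\frac2mD_j\tilde D_j$ and $H_{l+1}=D_{l+1}M_{l+1}H_lM_{l+1}^\top\tilde D_{l+1}$, so that $\frac2m\ip{b_j}{\tilde b_j}=v^\top H_Lv$. By \eqref{eq:product}, $\|H_l\|=O(L^2/m)$. Hence $\|H_l\|_F=O(L^2/\sqrt m)$ and $|\tr H_l|=O(L^2)$. The rows $g_i$ of $W_{l+1}$ are independent of $H_l$. By Hanson--Wright with $t=m^{1/4}$, they all satisfy $g_i^\top H_lg_i=\tr H_l+O(L^2m^{-1/4})$. Therefore
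\[
\tr H_{l+1}=\frac2m\sum_i(D_{l+1}\tilde D_{l+1})_{ii}\,g_i^\top H_lg_i=q_0(\rho_l)\tr H_l+O(L^3m^{-1/8}).
\]
Errors again add, because $0\le q_0\le1$. One more application of Hanson--Wright, to $v$, gives
\[
\tfrac2m\ip{b_j}{\tilde b_j}=\prod_{l=j-1}^{L-1}q_0(\rho_l)+O(L^4m^{-1/8}).
\]
By this and \eqref{eq:forward}, the inner products of the blocks \eqref{eq:blocks} sum to \eqref{eq:ntk}, up to $O(L^5m^{-1/8})$. \qed

\begin{remark}
One can also make the initial output vanish by duplicating a network of width $m/2$, with input $(x,x)/\sqrt2$ and opposite output weights \citep{zhou,kk}. With the scaling of \citet{zhou}, each $M_l$ consists of two diagonal copies of the half-width matrix. The initial Gram matrix is then that of the half-width network, and the bounds at initialization are inherited up to constants. Since the proof of (a) is deterministic, all our results hold for this initialization as well.
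\end{remark}

\section{On the Assumptions of Theorem~\ref{thm:main}}\label{app:necessary}

This appendix is not used in the proofs above. It justifies the two corrections to the printed statement.

\begin{prop}
Fix $d\ge3$, $L$ and $C>0$, and let $\eta=C(LmT+m\sigma^2)^{-1}$. In each case below, for all large $T$, there is an instance with three actions, $B=O(1)$ and a nonsingular kernel matrix on which, for all large $m$, $R_T=\Omega(T)$ with probability greater than $\delta$.
\begin{enumerate}
\item[(a)] $J$ is fixed, $\sigma=1$, $\delta=1/4$ and $\beta=\beta_0$.
\item[(b)] $J$ is sufficiently large, $\sigma$ is a large constant, $\delta=1/T$ and $\beta=\beta_0/\sigma^2$.
\end{enumerate}
\end{prop}

\begin{proof}
Take unit vectors with $\ip{x_1}{x_2}=\frac12$ and $x_3$ orthogonal to both. By \eqref{eq:ntk}, their kernel matrix has $0\le K_{13}=K_{23}<K_{12}<\kappa$, so it is positive definite. Let $f$ interpolate the values $\mathbf f=(1,1,1+c)$, where $c\in(0,1)$ is small enough that $p=K\mathbf f$ has $p_1=p_2>p_3$. Only action 3 is optimal.

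In every round, give action $i$ a context very close to $x_i$, with no two contexts parallel. Their kernel matrix is nonsingular. Indeed, $k$ is a non-polynomial power series in $\ip{x}{x'}$ with nonnegative coefficients, and high entrywise powers of the Gram matrix of the contexts tend to $I$. By \eqref{eq:holder} and Lemma~\ref{lem:features}, with probability at least $\frac12$ we may use the feature $\psi(x_i)$ for every context of action $i$, with $\eps$ as small as we wish for the given $T$. We work on this event. All data sets below have size $o(T)$, so $\bar\eta\|Z\|=o(1)$ and Appendix~\ref{app:train} applies for any $C$.

If a level holds $n_i$ observations of action $i$, the posterior covariance is $(K^{-1}+\sigma^{-2}\diag(n_i))^{-1}$. Its $i$th diagonal entry lies between $\sigma^2/(n_i+O(1))$ and $\sigma^2/n_i$. So level $s$ always has $n_i\le\beta4^s+O(1)$, and it has $n_i=\beta4^s+O(1)$ whenever rule 2 is applied with all three actions active. Rule 2 keeps an action whose prediction trails the best by at most $\tau_s$, and removes one that trails by more than $3\tau_s$. Rule 1 never applies, by \eqref{eq:floor}.

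(a) Take zero noise, and put $\lambda_s=J\bar\eta\beta4^s$. Let $s^*$ be the first level with $\lambda_s(p_1-p_3)\ge6\tau_s$. Then $8^{s^*}=\Theta(T/\beta)$, so only $o(T)$ rounds are stored at levels $s\le s^*$. When rule 2 is applied at such a level with all actions active, \eqref{eq:step} gives the predictions $\lambda_s(p_i+o(1))$. Since $\lambda_s=O(\tau_s)$, actions 1 and 2 are kept. Action 3 is removed at level $s^*$ at the latest. Hence $R_T\ge(c-o(1))T$.

(b) Take Gaussian noise of variance $\sigma^2$. Level 1 stores at most $13\beta$ observations, at inputs that do not depend on the noise. With probability at least $e^{-C'\beta}$, where $C'$ is absolute, their noise values lie in $[4\sigma,5\sigma]$ for action 1 and in $[-\sigma,0]$ for the others. Whenever rule 2 is applied at level 1, the predictions are then within $o(1)$ of the empirical means. So action 3 trails by more than $3\tau_1$ and is removed, and $R_T\ge(c-o(1))T$. Finally, $\frac12e^{-C'\beta}\ge T^{-5C'/\sigma^2}>\delta$ for large $\sigma$ and $T$.
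\end{proof}

\end{document}
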